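# Exact Limits of Distance Functions for Abductive Learning with a Frozen Pre-trained Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Abductive learning (ABL) uses a distance function to choose a pseudo-label among the concept vectors that a knowledge base allows. Yang et al. (2024) proved that an accurate distance function gives a small reasoning shortcut risk, but did not determine how accurate one can be. We answer this for long concept vectors and a frozen pre-trained model with finitely many outputs, independent errors, and a known joint confusion matrix. For distance functions chosen before the task, we find exactly which pseudo-label errors a knowledge base of given complexity can force. The lower bound holds for all such functions, even on tasks without reasoning shortcuts, and a single distance based on typicality matches it. With ten balanced classes, symmetric errors and a clustered hypothesis space, the pre-trained accuracy needed for correct grounding on all tasks is 95.3% for the Hamming and confidence distances, and 67.9% for the optimal distance. For binary symmetric errors, we also find the exact limit when the distance may depend on the task.

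## 1. Introduction

Abductive learning (Zhou, 2019; Dai et al., 2019) trains a perception model without concept annotations. A knowledge base lists the concept vectors that explain an observed label, a distance function picks one, and the model is retrained on it. A poor pick teaches the model the wrong meaning of a concept. This is closely tied to the *reasoning shortcuts* of neural-symbolic (NeSy) learning (Marconato et al., 2023).

Yang et al. (2024) measured the harm by a shortcut risk. They also defined a knowledge base complexity $D_{KB}$, for which $C-D_{KB}$ is the expected number of candidates. Their Theorem 5.3 bounds the risk of $\eta$-smooth models by $\eta^2(C-D_{KB}-1)\kappa$, provided that each wrong candidate is picked with probability at most $\kappa$. In their experiments, a distance built from a frozen pre-trained model works best.

However, the quality of the distance function is an assumption of that theorem. It is unclear what quality a given pre-trained model can supply, and whether the usual distances make the best use of it.

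In this paper, we settle both questions in the worst case over tasks. The pre-trained model is frozen and errs independently across the $n$ concepts of an example, its joint confusion matrix is known, and $n\to\infty$. We mainly study *preset* distance functions, which are arbitrary except that they are chosen before the task. The optimal one looks for the candidate on which the pre-trained model makes its usual mistakes at their usual rates.

Our contributions are as follows.

(i). For every complexity level, we determine the pseudo-label confusion matrices that can be forced on every preset distance (Theorems 4.1 and 4.2). This gives the exact minimax shortcut risk under label smoothness.

(ii). We prove that the expected number of wrong pseudo-concepts can be kept below a constant times $\ln(C-D_{KB})$, and we find the best constant for preset distances (Theorem 4.4).

(iii). For $k$ balanced classes, symmetric errors and a clustered hypothesis space, we find the pre-trained accuracy that guarantees correct grounding. The threshold is $\frac{2k-1}{3k-2}$ for the best preset distance and $1-\frac{k-1}{k(2k-1)}$ for Hamming distance (Theorem 4.5).

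(iv). For two balanced classes and symmetric errors, we determine the limit for rules that know the whole task. It is strictly smaller, but still positive (Theorem 5.1).

## 2. Problem Setting and Preliminary

### 2.1. Problem Setting

A concept vector $\mathbf z$ lies in $[k]^n$, so $C=k^n$. A *task* consists of a knowledge base $\sigma:[k]^n\to\mathcal Y$ and a distribution $\mu$ of $\mathbf z$. The label is $y=\sigma(\mathbf z)$, and its candidates form the set $A_y=\sigma^{-1}(y)$. The complexity $D_{KB}$ is the expected number of vectors that the label excludes, so
$$C-D_{KB}=\mathbb E|A_y|.$$

The input is $\mathbf x=(x_1,\dots,x_n)$. Given $\mathbf z$, the items $x_i$ are independent, and the law of $x_i$ depends only on $z_i$. Each item determines its class, $z_i=g(x_i)$.

A frozen pre-trained model maps $x_i$ to an output $u_i$ in a finite set $\mathcal U$, such as a predicted class or a quantized score vector. Let $W(u|a)$ be the probability of output $u$ on class $a$. Fix positive class frequencies $\pi$, and let
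$$P(a,u)=\pi(a)W(u|a)$$
be the joint confusion matrix. We discard outputs of probability zero. We assume that the model is imperfect, meaning $H(Z|U)>0$ for $(Z,U)\sim P$.

We write $T(\cdot)$ for the empirical distribution, or *type*, of one or more sequences. For example, $T(\mathbf z,\mathbf u)(a,u)$ is the fraction of positions with $z_i=a$ and $u_i=u$. Norms are $\ell_1$, logarithms are natural, $d$ is Hamming distance, and $h$ is binary entropy.

### 2.2. Neural-symbolic Learning

NeSy minimizes $\mathcal L_{nesy}=-\mathbb E\ln\sum_{\mathbf c\in A_y}f(\mathbf c|\mathbf x)$. The *clustered* hypothesis space consists of the models $\prod_i f(c_i|g(x_i))$. Such models can tell the classes apart and only have to learn their names (cf. Marconato et al., 2023; He & Li, 2025).

A task is *shortcut-free* if the identity is the only map $\varphi:[k]\to[k]$ with $\sigma(\varphi(\mathbf z))=\sigma(\mathbf z)$ almost surely, where $\varphi$ acts on each coordinate. On such a task, the true concepts are the unique minimizer of $\mathcal L_{nesy}$ in the clustered space. Indeed, they have loss zero. For any model with loss zero, every $\varphi$ with $f(\varphi(a)|a)>0$ for all $a$ preserves the label.

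### 2.3. Abductive Learning

ABL selects
$$\bar{\mathbf z}=\arg\min_{\mathbf c\in A_y}\mathrm{Dis}(\mathbf c,\mathbf u),$$
breaking ties uniformly at random, and minimizes $\mathcal L_{ABL}=-\mathbb E\ln f(\bar{\mathbf z}|\mathbf x)$.

**Definition 2.1 (Preset distance).** A preset distance specifies, for each $n$, a possibly random function $\mathrm{Dis}(\mathbf c,\mathbf u)$. It may depend on $P$ and on a bound for the complexity, but not on $\sigma$ or $\mu$. Its randomness is independent of the example.

We do not require additivity, symmetry or computability. The definition covers the zero distance and the frozen-model distance ABL(P) of Yang et al. It also covers the first round of their Hamming and confidence methods when these start from the pre-trained model.

## 3. Shortcut Risk and Knowledge Base

### 3.1. Shortcut Risk and Pseudo-label Error

For a fixed model $f$, the expected shortcut risk of Yang et al. is
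$$\mathbb E[R_s^{ABL}]=\mathbb E[\ln f(\bar{\mathbf z}|\mathbf x)-\ln f(\mathbf z|\mathbf x)].$$
For $\eta>1$, their smooth class $\mathcal F_\eta$ requires $\max_{\mathbf c}f(\mathbf c|\mathbf x)\le\eta\min_{\mathbf c}f(\mathbf c|\mathbf x)$. Let $\mathcal F_\eta^\otimes\subseteq\mathcal F_\eta$ consist of the models $\prod_i f(c_i|x_i)$ whose factors are each $\eta^{1/n}$-smooth. The *pseudo-label error* is $\mathrm{err}=\mathbb E\,d(\mathbf z,\bar{\mathbf z})/n$.

**Lemma 3.1.** For every task and every distance function of $(\mathbf c,\mathbf u)$,
$$\sup_{f\in\mathcal F^\otimes_\eta}\mathbb E[R_s^{ABL}]=\mathrm{err}\cdot\ln\eta,\qquad \sup_{f\in\mathcal F_\eta}\mathbb E[R_s^{ABL}]=\Pr(\bar{\mathbf z}\ne\mathbf z)\ln\eta .$$

It therefore suffices to study the pseudo-labels.

### 3.2. Ambiguity Rate and Confusion Region

**Definition 3.2 (Ambiguity rate).** A family of tasks, one for each large $n$, belongs to $\mathcal T(r)$ if $T(\mathbf z)\to\pi$ in probability and
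$$\limsup_{n\to\infty}\tfrac1n\ln(C-D_{KB})\le r.$$

For instance, adding two uniformly random numbers of $n/2$ digits has rate $\frac12\ln10$. Taking $r=\ln k$ puts no restriction on the knowledge base.

**Definition 3.3 (Confusion region).** For a law $Q$ of $(Z,\bar Z,U)$ on $[k]^2\times\mathcal U$, put $J(Q)=I(U;\bar Z\mid Z)$. Let $\mathcal Q$ be the set of laws under which both $(Z,U)$ and $(\bar Z,U)$ have law $P$. Define
$$\mathcal K(r)=\{Q_{Z\bar Z}:Q\in\mathcal Q,\ J(Q)\le r\},\qquad \Psi(r)=\max_{K\in\mathcal K(r)}\sum_{a\ne b}K(a,b).$$

A law in $\mathcal Q$ describes a candidate that relates to the model's output exactly as the truth does. About $e^{nJ(Q)}$ random candidates suffice to contain one. Computing $\Psi(r)$ is a finite-dimensional convex program.

**Example 3.1.** Take two balanced classes and a model that flips each with probability $\delta\in(0,1/2)$. Then $\Psi(r)$ is the largest $w\in[0,2\delta]$ with
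$$h(\delta)-w\ln2-(1-w)\,h\!\left(\frac{\delta-w/2}{1-w}\right)\le r. \tag{1}$$

## 4. Analysis of Preset Distance Functions

We begin with the lower bound.

**Theorem 4.1 (Lower bound).** *Let $r>0$ and $K\in\mathcal K(r)$. For every preset distance there is a family of shortcut-free tasks in $\mathcal T(r)$ on which*
$$T(\mathbf z,\bar{\mathbf z})\to K\quad\text{in probability.}$$
*In these tasks, $\mu$ is uniform on at least $e^{\sqrt n}$ vectors with distinct labels.*

A distance function is a ranking of all vectors for each $\mathbf u$, and it could be designed to recognize any particular kind of decoy. The proof shows that, for every ranking, a random set of decoys with high probability contains one ranked above the truth.

**Theorem 4.2 (Matching upper bound).** *Define the typicality distance*
$$\mathrm{Dis}^*(\mathbf c,\mathbf u)=\|T(\mathbf c,\mathbf u)-P\|.$$
*With this distance, for every $r>0$ and every family in $\mathcal T(r)$,*
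$$\min_{K\in\mathcal K(r)}\|T(\mathbf z,\bar{\mathbf z})-K\|\to0\quad\text{in probability.}$$

Thus $\mathrm{Dis}^*$ is minimax among preset distances at all rates, and for all continuous losses of the pseudo-label confusion matrix. Combining the two theorems with Lemma 3.1 gives the shortcut risk.

**Corollary 4.3 (Minimax shortcut risk).** *For $r>0$,*
$$\inf_{\text{preset Dis}}\ \sup_{\mathcal T(r)}\ \limsup_{n\to\infty}\ \sup_{f\in\mathcal F_\eta^\otimes}\mathbb E[R_s^{ABL}]=\Psi(r)\ln\eta>0 .$$
*With $\mathcal F_\eta$ in place of $\mathcal F_\eta^\otimes$, the value is $\ln\eta$.*

The second value is the trivial upper bound on $\mathcal F_\eta$. So at a positive rate, no preset distance makes the $O(\kappa)$ bound informative on all tasks. For factorized models a useful bound survives, and it is logarithmic in the number of candidates.

**Theorem 4.4 (Sharp dependence on complexity).** *Suppose that the rows of $W$ are distinct, and let*
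$$B=\min_{a\ne b}\Big(-\ln\sum_u\sqrt{W(u|a)W(u|b)}\Big)\in(0,\infty).$$

*(i). For every $n$ and every task, the distance $-\sum_i\ln W(u_i|c_i)$ satisfies*
$$\mathbb E\,d(\mathbf z,\bar{\mathbf z})\le\frac{\ln(C-D_{KB})}{B}.$$

*(ii). $\Psi(r)/r\to1/B$ as $r\downarrow0$. Hence no preset distance satisfies (i) with a constant below $1/B$, even with an additive $o(n)$ term.*

Like the bounds of Yang et al., Corollary 4.3 concerns the worst model in a class. We next consider the model that ABL actually learns.

In the clustered space, the minimizer of $\mathcal L_{ABL}$ is $f(b|a)\propto\mathbb E\,T(\mathbf z,\bar{\mathbf z})(a,b)$. We say that ABL *succeeds* on a family if, for all large $n$, $f(a|a)>f(b|a)$ for all $a\ne b$. It *fails* if, for all large $n$, $f(b|a)>f(a|a)$ for some $a\neq b$. In that case every item of class $a$ is misclassified.

**Theorem 4.5 (Accuracy thresholds).** *Let $\pi$ be uniform and $\mathcal U=[k]$. Let the pre-trained model have accuracy $\alpha\in(1/k,1)$ on each class, with errors spread evenly over the other classes. Put*
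$$\alpha^*=\frac{2k-1}{3k-2},\qquad \alpha_H=1-\frac{k-1}{k(2k-1)}.$$

*(i). If $\alpha>\alpha^*$, then $\mathrm{Dis}^*$ succeeds on every family in $\mathcal T(\ln k)$. If $\alpha<\alpha^*$, then every preset distance fails on some shortcut-free family in $\mathcal T(\ln k)$.*

*(ii). If $\alpha>\alpha_H$, then Hamming distance succeeds on every family in $\mathcal T(\ln k)$. If $\alpha<\alpha_H$, it fails on some shortcut-free family in $\mathcal T(\ln k)$.*

| Classes $k$ | 2 | 10 | $k\to\infty$ |
|---|---|---|---|
| Best preset distance | $3/4$ | $19/28\approx67.9\%$ | $2/3$ |
| Hamming distance | $5/6$ | $181/190\approx95.3\%$ | $1$ |

Here the calibrated confidence $\prod_iP(c_i|u_i)$ is a decreasing function of $d(\mathbf c,\mathbf u)$, so (ii) also describes the confidence distance. Both distances reward a candidate for copying the model's mistakes. The candidate can then spend that advantage on relabeling one class.

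Theorem 5.2 of Yang et al. shows that, at a fixed model, ABL with the zero distance has no greater shortcut risk than NeSy. Theorem 4.5 shows that this advantage does not extend to trained models, for any preset distance. On the failing tasks, the NeSy minimizer classifies every item correctly. So does a clustered model trained directly on $\mathbf u$, without the knowledge base. All proofs are in Appendix B.

## 5. Analysis of Task-aware Abduction

A *task-aware rule* is any randomized map from $(y,\mathbf u)$ into $A_y$ that may depend on $\sigma$ and $\mu$. This includes every function $\mathrm{Dis}(\mathbf c,\mathbf u)$ trained on independent examples of the task, even with concept annotations.

**Theorem 5.1.** *In the setting of Example 3.1, let $q\in[\delta,1/2]$ solve $h(q)=\min\{h(\delta)+r,\ln2\}$, and put*
$$\Psi^\circ(r)=\frac{2\delta(1-\delta)}{(1-2\delta)^2}\left(1-\frac{\delta(1-\delta)}{q(1-q)}\right).$$

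*(i). On every task, sampling $\bar{\mathbf z}$ from the posterior of $\mathbf z$ given $(y,\mathbf u)$ has $\mathrm{err}\le\Psi^\circ\big(\frac1n\ln(C-D_{KB})\big)$.*

*(ii). For $r>0$, there is a family in $\mathcal T(r)$ on which every task-aware rule has $\liminf_n\mathrm{err}\ge\Psi^\circ(r)$.*

*(iii). $0<\Psi^\circ(r)<\Psi(r)$ for every $r>0$.*

Adapting the distance to the task therefore helps at every rate. For large $r$, however, it only lowers the worst-case error from $2\delta$ to $2\delta(1-\delta)$. This still exceeds the error $\delta$ of the raw predictions. On these tasks, requiring consistency with a correct knowledge base makes the pseudo-labels worse, whatever rule is used.

## 6. Related Work

**Abductive Learning** Hamming distance (Dai et al., 2019) and similarity-based distances (Huang et al., 2021) are established choices. The closest analysis is that of Yang et al. (2024), whose risk, complexity and smoothness class we use. Tao et al. (2024) give a rank criterion for learning from random abduction. Gao & Jiang (2026) show that posterior-based ABL can converge to a wrong state under identifying supervision. Their result concerns the dynamics of a particular update, whereas our lower bound covers every preset distance and has a matching upper bound.

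**Reasoning Shortcuts** Marconato et al. (2023) describe shortcuts through label-preserving concept maps. Wang et al. (2023) and He & Li (2025) give learnability conditions for risk minimization. Tsamoura et al. (2025) constrain pseudo-labels to match class frequencies. The distance $\mathrm{Dis}^*$ matches their whole joint distribution with the model's outputs.

**Coding and Denoising** Joint typicality, random covering and the Bhattacharyya bound are classical (Csiszár & Körner, 2011). Competitors with the same joint type as the truth are used in converses for mismatched decoding (Asadi Kangarshahi & Guillén i Fàbregas, 2021). Our concentration step plays the role of the blowing-up lemma (Ahlswede et al., 1976).

The couplings in $\mathcal Q$, without the constraint on $J$, appear in an upper bound for compression-based denoising by Weissman & Ordentlich (2005). Song et al. (2025) show that, under mixing and rank conditions, those denoisers realize the conditionally independent coupling. In our problem the confusion matrix of every coupling with $J\le r$ can be forced.

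For Theorem 5.1(i), the chain-rule argument follows the pattern of Wyner & Ziv (1973). Alrabiah & Guruswami (2026) also control posterior sampling coordinate by coordinate. Part (ii) uses the known phenomenon that a good code above capacity reveals almost nothing extra about individual bits (Peleg et al., 2007). We prove the version that we need.

## 7. Conclusion

For long concept vectors and a frozen model with independent errors, we determined how far a preset distance can reduce the worst-case shortcut risk of ABL. The limit is positive at every positive ambiguity rate, and typicality attains it. The task-aware limit beyond binary symmetric errors remains open, as does the limit for models that are updated during abduction.

## A. Limitations

The lower bounds hold as $n\to\infty$ with $k$ and $P$ fixed. They are worst-case statements, so they do not conflict with the success of weak pre-trained models on two-image MNIST-Addition. The hard tasks have dependent concepts, and their knowledge bases need not have short descriptions. The typicality distance requires $P$, and we give no way to minimize it faster than enumerating the candidates.

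## B. Theorem Proof

We use the following facts about types (Csiszár & Körner, 2011, Chapter 2).

- There are at most $(n+1)^m$ types on an alphabet of size $m$.
- Let $\tau$ be a type of a pair $(X,Y)$ on a joint alphabet of size $m$. Given $\mathbf s$, the number of $\mathbf t$ with $T(\mathbf s,\mathbf t)=\tau$, if nonzero, lies between $(n+1)^{-m}e^{nH_\tau(Y|X)}$ and $e^{nH_\tau(Y|X)}$.
- If $T(\mathbf z,\mathbf u)=\tau$, then $W^n(\mathbf u|\mathbf z)\le e^{-nH_\tau(U|Z)}$.

We also use McDiarmid's (1989) inequality. Suppose that a function of $n$ independent variables changes by at most $b$ when one variable changes. Then it deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/(nb^2)}$.

### B.1. Proof of Lemma 3.1 and Example 3.1

For $f\in\mathcal F_\eta^\otimes$, a correct coordinate contributes zero to $\ln f(\bar{\mathbf z}|\mathbf x)-\ln f(\mathbf z|\mathbf x)$, and a wrong one contributes at most $\frac1n\ln\eta$. Equality holds when $f(\cdot|x_i)$ gives relative weight $1$ to $g(x_i)$ and $\eta^{1/n}$ to every other class. For $\mathcal F_\eta$, apply the same argument to whole vectors.

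For the example, take $Q\in\mathcal Q$ with error $w$, and put $N=Z\oplus U$ and $D=Z\oplus\bar Z$. Both $N$ and $N\oplus D$ equal $1$ with probability $\delta$. Hence $\Pr(N=D=1)=w/2$ and $w\le2\delta$. Since $N$ is independent of $Z$,
$$J(Q)=I(N;D\mid Z)=I(N;D,Z)\ge I(N;D),$$
and $I(N;D)$ is the left side of (1). Taking $Z$ uniform and independent of $(N,D)$ gives a law in $\mathcal Q$ with equality. ∎

### B.2. Proof of Theorem 4.1

#### B.2.1. Reduction to regular couplings

Call $Q\in\mathcal Q$ *regular* if $J(Q)<r$, and $Q(a,b,u)>0$ whenever $P(a,u)P(b,u)>0$.

On $\mathcal Q$, the function $J=H(U|Z)-H(U|Z,\bar Z)$ is continuous and convex, because the first term is constant. It vanishes at the coupling $\bar Z=Z$. Given $Q$ with $J(Q)\le r$, mix in a little of that coupling to get $J<r$. Then mix in a sufficiently small amount of the coupling in which $Z$ and $\bar Z$ are independent given $U$. This shows that $Q$ is a limit of regular couplings.

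Fix a regular $Q$, and write $K=Q_{Z\bar Z}$ and $J=J(Q)$. Since $H(Z|U)>0$, regularity gives $H(\bar Z|Z,U)>0$, so $J<H(\bar Z|Z)\le H(\pi)$. Choose
$$J<R<R'<\min\{r,H(\pi)\},\qquad \gamma=(R-J)/3,\qquad M=\lceil e^{nR}\rceil .$$
Take $0<\epsilon<\min_aK(a,a)$ small enough that
$$\|T(\mathbf c)-\pi\|\le\epsilon\ \Longrightarrow\ \pi^n(\mathbf c)\le e^{-nR'}. \tag{2}$$
Let $V(b|a)$ and $\tilde V(b|a,u)$ be the conditional laws of $\bar Z$ under $Q$.

Fix the randomness of the distance, and break its ties by an independent uniformly random ordering. This gives a total order $\prec_{\mathbf u}$ on $[k]^n$ for each $\mathbf u$. Abduction selects the first candidate in this order.

#### B.2.2. A decoy precedes the truth

**Lemma B.1.** *Draw $(\mathbf z,\mathbf u)\sim P^n$. Given $(\mathbf z,\mathbf u)$, draw $\mathbf c^1,\dots,\mathbf c^M$ independently from $V^n(\cdot|\mathbf z)$. With probability $1-o(1)$, uniformly over the orders, some $j$ satisfies*
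$$\mathbf c^j\prec_{\mathbf u}\mathbf z\quad\text{and}\quad\|T(\mathbf z,\mathbf c^j)-K\|\le\epsilon .$$

*Proof.* Given $\mathbf u$, the law of $\mathbf z$ is the product measure $\nu_{\mathbf u}=\prod_iP(\cdot|u_i)$. Let $S_{\mathbf u}$ be the shortest initial segment of $\prec_{\mathbf u}$ with $\nu_{\mathbf u}(S_{\mathbf u})\ge1/n$.

*Step 1: the truth is outside the segment.* We have
$$\Pr(\mathbf z\in S_{\mathbf u})\le\frac1n+\mathbb E\max_{\mathbf c}\nu_{\mathbf u}(\mathbf c)=\frac1n+\Big(\sum_u\max_aP(a,u)\Big)^n=o(1),$$
because the model is imperfect.

*Step 2: the segment is reachable from almost every truth.* Fix $\mathbf u$. On the support of $\nu_{\mathbf u}$, which is a product set, define
$$F(\mathbf z)=\tilde V^n(S_{\mathbf u}|\mathbf z,\mathbf u).$$
Let $\theta\in(0,1)$ be the least positive entry of $\tilde V$. By regularity, $\tilde V(\cdot|a,u)$ has the same support as $P(\cdot|u)$ for every $a$ in that support. Hence $F>0$, and changing one coordinate of $\mathbf z$ changes $\ln F$ by at most $\ln(1/\theta)$. McDiarmid's inequality gives
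$$\nu_{\mathbf u}\big(|\ln F-\mathbb E_{\nu_{\mathbf u}}\ln F|>n^{2/3}\big)\le2\exp\!\big(-2n^{1/3}/\ln^2\theta\big)<\frac1{2n} \tag{3}$$
for large $n$.

Since $(\bar Z,U)\sim P$, we have $\mathbb E_{\nu_{\mathbf u}}F=\nu_{\mathbf u}(S_{\mathbf u})\ge1/n$. As $F\le1$, it follows that $\nu_{\mathbf u}(F\ge\frac1{2n})\ge\frac1{2n}$. Comparing with (3) yields $\mathbb E_{\nu_{\mathbf u}}\ln F\ge-\ln(2n)-n^{2/3}$. Applying (3) again, with probability $1-o(1)$,
$$F(\mathbf z)\ge e^{-3n^{2/3}}. \tag{4}$$

*Step 3: remove the dependence on $\mathbf u$.* Let $\mathcal B_{\mathbf z,\mathbf u}$ be the set of $\mathbf c$ such that
$$\|T(\mathbf z,\mathbf c)-K\|>\epsilon\quad\text{or}\quad\tilde V^n(\mathbf c|\mathbf z,\mathbf u)>e^{n(J+\gamma)}V^n(\mathbf c|\mathbf z).$$
Under $Q$, the variable $\ln(\tilde V/V)$ is bounded and has mean $J$. By concentration of independent bounded sums, there is $\zeta>0$ with $Q^n(\mathbf c\in\mathcal B_{\mathbf z,\mathbf u})\le e^{-2\zeta n}$ for large $n$. By Markov's inequality, $\tilde V^n(\mathcal B_{\mathbf z,\mathbf u}|\mathbf z,\mathbf u)\le e^{-\zeta n}$ with probability $1-o(1)$. When this and (4) hold,
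$$V^n(S_{\mathbf u}\setminus\mathcal B_{\mathbf z,\mathbf u}\mid\mathbf z)\ge e^{-n(J+\gamma)}\big(e^{-3n^{2/3}}-e^{-\zeta n}\big)\ge e^{-n(J+2\gamma)}$$
for large $n$. All $M$ draws then miss this set with probability at most $\exp(-e^{n\gamma})$. If $\mathbf z\notin S_{\mathbf u}$, any draw in this set has both required properties. None of the estimates depends on the orders. ∎

#### B.2.3. Construction of the task

Let $L=2\lceil e^{\sqrt n}\rceil$. Draw $L$ independent *clouds*. Cloud $\ell$ consists of a center $\mathbf z^\ell\sim\pi^n$ and $M$ independent draws from $V^n(\cdot|\mathbf z^\ell)$. Both marginals of $K$ equal $\pi$, so each member of a cloud has marginal law $\pi^n$. Call a member *private* if it occurs in no other cloud.

Keep cloud $\ell$ if its center is private and $\|T(\mathbf z^\ell)-\pi\|\le\epsilon$. For a kept cloud, let $A_\ell$ consist of its center and its private members $\mathbf c$ with $\|T(\mathbf z^\ell,\mathbf c)-K\|\le\epsilon$. These sets are disjoint. Give each set its own label, and give every remaining vector its own label. Let $\mu$ be uniform on the kept centers. Every candidate set has size at most $M+1\le e^{nr}$ for large $n$.

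This task is shortcut-free. Suppose that $\varphi(a)\neq a$, and let $\mathbf z^\ell$ be a kept center. It contains every class, since $\epsilon<\min_b\pi(b)$. Hence $\varphi(\mathbf z^\ell)\ne\mathbf z^\ell$. Moreover, $T(\mathbf z^\ell,\varphi(\mathbf z^\ell))(a,a)=0$, whereas $K(a,a)>\epsilon$. So $\varphi(\mathbf z^\ell)\notin A_\ell$.

Now fix $\ell$, and draw $\mathbf u\sim W^n(\cdot|\mathbf z^\ell)$ and the orders. With probability $1-o(1)$, Lemma B.1 supplies a decoy in cloud $\ell$. Take the first such decoy. Both it and the center have types within $\epsilon$ of $\pi$, and they are independent of the other clouds. By (2), both are private with probability at least
$$1-2L(M+1)e^{-nR'}=1-o(1).$$
In that case the cloud is kept, and the first element $\bar{\mathbf z}$ of $A_\ell$ is not its center. Therefore
$$\Pr\big(\ell\text{ is kept and }\|T(\mathbf z^\ell,\bar{\mathbf z})-K\|\le\epsilon\big)=1-o(1).$$

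Fix a realization of the clouds for which the conditional probability of this event, averaged over $\ell$, is $1-o(1)$. At least $L/2$ clouds are then kept, and the resulting task satisfies $\Pr(\|T(\mathbf z,\bar{\mathbf z})-K\|>\epsilon)=o(1)$.

Finally, let $K\in\mathcal K(r)$ be arbitrary. For each integer $j$, apply the construction to a close enough regular coupling with small enough $\epsilon$. For all $n\ge n_j$, this gives a task with $\Pr(\|T(\mathbf z,\bar{\mathbf z})-K\|>1/j)\le1/j$. Take $n_j$ increasing, and use the $j$-th construction for $n_j\le n<n_{j+1}$. Then $T(\mathbf z,\bar{\mathbf z})\to K$ in probability. In particular $T(\mathbf z)\to\pi$, so the family lies in $\mathcal T(r)$. ∎

### B.3. Proof of Theorem 4.2 and Corollary 4.3

Fix $\mathbf z$, a candidate $\mathbf c\in A_{\sigma(\mathbf z)}$, and a type $Q$. The type bounds give
$$\Pr\big(T(\mathbf z,\mathbf c,\mathbf u)=Q\mid\mathbf z\big)\le e^{nH_Q(U|Z,\bar Z)}e^{-nH_Q(U|Z)}=e^{-nJ(Q)}.$$
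For $\epsilon>0$, the probability that some candidate has $J(T(\mathbf z,\mathbf c,\mathbf u))>r+\epsilon$ is therefore at most
$$(C-D_{KB})(n+1)^{k^2|\mathcal U|}e^{-n(r+\epsilon)}=o(1).$$
Since the truth is a candidate, $\|T(\bar{\mathbf z},\mathbf u)-P\|\le\|T(\mathbf z,\mathbf u)-P\|$. The right side tends to zero in probability by the law of large numbers. So with probability $1-o(1)$, the type $T(\mathbf z,\bar{\mathbf z},\mathbf u)$ lies in
$$\{Q:\ \|Q_{ZU}-P\|\le\epsilon,\ \|Q_{\bar ZU}-P\|\le\epsilon,\ J(Q)\le r+\epsilon\}.$$
As $\epsilon\downarrow0$, these compact sets decrease to $\{Q\in\mathcal Q:J(Q)\le r\}$. They therefore eventually lie in any given neighborhood of it. This proves Theorem 4.2.

By Theorems 4.1 and 4.2, the minimax limiting pseudo-label error is $\Psi(r)$. It is positive because regular couplings exist and have off-diagonal mass. For a maximizing $K$, Theorem 4.1 also gives $\Pr(\bar{\mathbf z}\ne\mathbf z)\to1$. Lemma 3.1 now yields both parts of the corollary. ∎

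### B.4. Proof of Theorem 4.4

(i). A candidate $\mathbf c$ can be selected only if $W^n(\mathbf u|\mathbf c)\ge W^n(\mathbf u|\mathbf z)$. Hence
$$\Pr(\bar{\mathbf z}=\mathbf c\mid\mathbf z)\le\sum_{\mathbf u}\sqrt{W^n(\mathbf u|\mathbf c)W^n(\mathbf u|\mathbf z)}\le e^{-Bd(\mathbf z,\mathbf c)}.$$
Summing over candidates gives $\mathbb E\,e^{Bd(\mathbf z,\bar{\mathbf z})}\le\mathbb E|A_y|$. Jensen's inequality completes the proof.

(ii). Part (i) and Theorem 4.1 imply $\Psi(r)\le r/B$. For the converse, let $a,b$ attain $B$, and define the distribution $G(u)=e^B\sqrt{W(u|a)W(u|b)}$. Start from the coupling $\bar Z=Z$. For each $u$, move mass $tG(u)$ from $(a,a,u)$ to $(a,b,u)$, and the same mass from $(b,b,u)$ to $(b,a,u)$. For small $t>0$, this gives $Q\in\mathcal Q$ with error $2t$. We have
$$J(Q)=\sum_{a',b'}Q_{Z\bar Z}(a',b')\,\mathrm{KL}\big(Q(\cdot|a',b')\,\|\,W(\cdot|a')\big).$$
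The two off-diagonal terms sum to $t\sum_uG(u)\ln\frac{G(u)^2}{W(u|a)W(u|b)}=2tB$. Each diagonal conditional law differs from the corresponding row of $W$ by $O(t)$ within that row's support, so it contributes $O(t^2)$. Thus $\Psi(2tB+O(t^2))\ge2t$, which gives the limit. The last claim follows from Theorem 4.1 at a small fixed $r$. ∎

### B.5. Proof of Theorem 4.5

Put $\delta=1-\alpha$ and $\beta=\delta/(k-1)$. The output $U$ is uniform. Given $U=u$, class $u$ has probability $\alpha$, and every other class has probability $\beta<\alpha$. The constraint $J\le\ln k$ always holds.

#### B.5.1. Proof of Theorem 4.5.(i)

The quantity $\alpha-\delta-k\beta$ has the sign of $\alpha-\alpha^*$. For $Q\in\mathcal Q$, $K=Q_{Z\bar Z}$ and $a\ne b$,
$$kK(a,a)\ge Q(Z=\bar Z=a\mid U=a)\ge1-2\delta=\alpha-\delta,$$
$$kK(a,b)\le\sum_u\min\{P(a|u),P(b|u)\}=k\beta .$$
For $\alpha>\alpha^*$, Theorem 4.2 therefore gives success.

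For $\alpha<\alpha^*$, put $s=\min\{\alpha,\delta\}/(k-1)\le\beta$, and define a symmetric coupling given each output.

- Given $U=1$, put mass $s$ on each of $(1,j)$ and $(j,1)$, for every $j\ne1$.
- Given any other output, put mass $\beta$ on each of $(1,2)$ and $(2,1)$.

In both cases, put the remaining posterior mass of each class on the diagonal. These masses are nonnegative, so the coupling lies in $\mathcal Q$. It satisfies
$$kK(1,1)=\max\{\alpha-\delta,0\},\qquad kK(1,2)=s+\delta .$$
If $\alpha\le\delta$, the first quantity is zero and the second is positive. Otherwise the second equals $k\beta>\alpha-\delta$. So $K(1,2)>K(1,1)$, and Theorem 4.1 gives failure. ∎

#### B.5.2. Proof of Theorem 4.5.(ii)

The quantity $(\alpha-\beta)/k-2\delta$ has the sign of $\alpha-\alpha_H$. For $a\neq b$, define
$$m_{ab}(\mathbf c)=T(\mathbf z,\mathbf c)(a,a)-T(\mathbf z,\mathbf c)(a,b).$$
Changing one coordinate of $\mathbf c$ changes $m_{ab}$ by at most $2/n$. Since $d(\bar{\mathbf z},\mathbf u)\le d(\mathbf z,\mathbf u)$,
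$$\mathbb E\,m_{ab}(\bar{\mathbf z})\ge\mathbb E\,m_{ab}(\mathbf u)-2\delta=\frac{\alpha-\beta}k-2\delta+o(1).$$
This proves success for $\alpha>\alpha_H$.

For $\alpha<\alpha_H$, choose $t$ with $\frac{\alpha-\beta}{2k}<t<\min\{\delta,\alpha/k\}$, and put $\Delta=2t-(\alpha-\beta)/k>0$. Let $\mu$ be concentrated on one asymptotically balanced vector $\mathbf z$. Its candidate set consists of $\mathbf z$ and all $\mathbf c$ such that $m_{12}(\mathbf c)\le-\Delta/2$ and $T(\mathbf z,\mathbf c)$ has a positive diagonal. Every other vector gets its own label. The diagonal condition makes the task shortcut-free.

With probability $1-o(1)$, there are more than $tn$ positions with $z_i=u_i=1$. Change $\mathbf u$ to $2$ at $\lfloor tn\rfloor$ of them. With probability $1-o(1)$, the resulting vector has a positive diagonal and $m_{12}\le-\Delta/2$, since its $m_{12}$ tends to $-\Delta$. It is then a candidate within distance $tn$ of $\mathbf u$, while $d(\mathbf z,\mathbf u)/n\to\delta>t$. So $\bar{\mathbf z}\ne\mathbf z$ with probability $1-o(1)$, and $\mathbb E\,m_{12}(\bar{\mathbf z})\le-\Delta/2+o(1)$. ∎

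### B.6. Proof of Theorem 5.1

Let $P_p$ be the law of $(Z,U)$ when $Z\sim\mathrm{Bernoulli}(p)$ and $U$ flips $Z$ with probability $\delta$. With $q=\delta+(1-2\delta)p$, define
$$\iota(p)=I(Z;U)=h(q)-h(\delta),\qquad s(p)=2\,\mathbb E\,\mathrm{Var}(Z|U)=\frac{2p(1-p)\delta(1-\delta)}{q(1-q)}.$$
The identity $q(1-q)-\delta(1-\delta)=(1-2\delta)^2p(1-p)$ gives $s(p)=\Psi^\circ(\iota(p))$.

#### B.6.1. Proof of Theorem 5.1.(i)

We first check that $\Psi^\circ$ is nondecreasing and concave. For $0<r<\ln2-h(\delta)$, put $x=1-2q$, which decreases with $r$. The derivative of $\Psi^\circ$ is a positive constant times
$$\frac{x}{(1-x^2)^2\operatorname{artanh}x}.$$
This increases with $x$, because $(1-x^2)\operatorname{artanh}(x)/x=1-\sum_{j\ge1}2x^{2j}/(4j^2-1)$ is positive and decreasing. For larger $r$, the function $\Psi^\circ$ is constant.

Let $p_i=\Pr(z_i=1\mid y,u_1,\dots,u_{i-1})$. The noise at position $i$ is independent of $\mathbf z$ and of the earlier outputs. The chain rule therefore gives
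$$\sum_i\mathbb E\,\iota(p_i)=H(\mathbf u|y)-nh(\delta)=I(\mathbf z;\mathbf u\mid y)\le\mathbb E\ln|A_y|\le\ln(C-D_{KB}).$$
For posterior sampling,
$$\mathrm{err}=\frac2n\sum_i\mathbb E\,\mathrm{Var}(z_i|y,\mathbf u)\le\frac2n\sum_i\mathbb E\,\mathrm{Var}(z_i|y,u_1,\dots,u_i)=\frac1n\sum_i\mathbb E\,\Psi^\circ(\iota(p_i)).$$
Jensen's inequality completes the proof. ∎

#### B.6.2. Proof of Theorem 5.1.(ii)

Fix $p\in(0,1/2)$ and $R$ with $\iota(p)<R<r$. Draw a list of $M=\lceil e^{nR}\rceil$ independent uniform binary vectors of weight $\lfloor pn\rfloor$. Give the listed vectors a common label, and every other vector its own label. Let $\mathbf z$ be the entry at a uniformly random index.

We reveal $\tau=T(\mathbf z,\mathbf u)$ to the rule, which can only help it. Note that $\tau\to P_p$ in probability. Write $I(\tau')$ for the mutual information of a joint law $\tau'$. By the type bounds, each entry other than the true one has a given feasible joint type $\tau'$ with $\mathbf u$ with probability $e^{-nI(\tau')\pm O(\ln n)}$.

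*The posterior marginals.* Let $\mathcal I$ be the set of indices whose entries have joint type $\tau$ with $\mathbf u$. Since $R>I(P_p)$, we have $|\mathcal I|\to\infty$ in probability. These entries have equal likelihoods. So, given the list, $\mathbf u$ and $\tau$, the true index is uniform on $\mathcal I$. The posterior mean $\hat m_i$ of $z_i$ is thus the average of their $i$-th bits.

Given only $(\mathbf u,\tau,\mathcal I)$, these entries are independent and uniform on $\{\mathbf c:T(\mathbf c,\mathbf u)=\tau\}$. Hence $\hat m_i$ has conditional mean $\tau(1|u_i)$ and variance at most $1/|\mathcal I|$. It follows that
$$\xi=\frac1n\sum_i|\hat m_i-P_p(1|u_i)|\quad\text{satisfies}\quad\mathbb E\,\xi\to0 .$$
The posterior expected error of any output $\mathbf c$ is $\frac1n\sum_i|c_i-\hat m_i|\ge\Lambda(T(\mathbf c,\mathbf u))-\xi$, where
$$\Lambda(\tau')=\sum_{b,u}\tau'(b,u)\,P_p(Z\ne b\mid U=u).$$

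*The available outputs.* By a union bound over entries and types, with probability $1-o(1)$ every entry satisfies $I(T(\mathbf c,\mathbf u))\le R+n^{-1/2}$. This includes the true entry, since $\tau\to P_p$. The marginals of these types converge to those of $P_p$. By compactness, the error of the best rule, averaged over the list, has limit inferior at least
$$\lambda(R)=\min\{\Lambda(\tau'):\tau'\text{ has the marginals of }P_p,\ I(\tau')\le R\}.$$

The laws with these marginals form a segment parametrized by $w=\tau'(1,1)$. On it, $\Lambda$ is affine with slope $2(P_p(1|0)-P_p(1|1))<0$. The mutual information is strictly increasing for $w\ge pq$, and $P_p(1,1)>pq$. Hence $\lambda(R)\to\Lambda(P_p)=s(p)$ as $R\downarrow\iota(p)$.

*Fixing the task.* For each $n$, fix a list whose optimal error is at least the average. Adding a fixed binary mask to all vectors modulo two changes neither this error nor $D_{KB}$. For a uniformly random mask, $\mathbb E\|T(\mathbf z)-\pi\|=O(n^{-1/2})$, so some fixed mask achieves this bound. Finally, choose $p$ and $R$ along a sequence with $\lambda(R)\to\Psi^\circ(r)$, and diagonalize as in B.2.3. ∎

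#### B.6.3. Proof of Theorem 5.1.(iii)

Choose $p\in(0,1/2]$ with $\iota(p)=\min\{r,\ln2-h(\delta)\}$, so that $\Psi^\circ(r)=s(p)>0$. Let $S$ be a fair bit, and let $Z$ flip $S$ with probability $p$. Let $U$ independently flip $Z$ with probability $\delta$. Let $\bar Z$ be a conditionally independent copy of $Z$ given $(S,U)$.

The law $Q$ of $(Z,\bar Z,U)$ lies in $\mathcal Q$ and has error $s(p)$. Moreover,
$$J(Q)\le I(U;\bar Z,S\mid Z)=I(U;\bar Z\mid Z,S)=\iota(p)-I(Z;\bar Z\mid S)<r .$$
The last inequality is strict because, given $S$, the covariance of $Z$ and $\bar Z$ equals the variance of $\mathbb E[Z|S,U]$, which is positive.

By B.1, some member of $\mathcal Q$ has error $2\delta>2\delta(1-\delta)\ge s(p)$. Mixing a little of it into $Q$ raises the error and keeps $J\le r$. Hence $\Psi(r)>\Psi^\circ(r)$. ∎
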